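# When Growing Awareness Leads to Equilibrium: A Classification of Regular Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Awareness Logic with Partition ($\mathcal{ALP}$), an agent reasons about everybody's knowledge in a coarse model determined by her awareness. We add a common prior and a finite game to this semantics. Agents with finite awareness play exact equilibria of the games they see, and we ask whether the gain from becoming more aware tends to zero. We answer this for all *regular* games. They include every game in which each action is strictly dominant in some state, and almost every game with at least two payoff states. If awareness is raised publicly, every model admits a choice of equilibria with vanishing gain if and only if the game has a potential, in a sense wider than the weighted one, on some minimal set of actions closed under best responses. In that case at most $O(\varepsilon^{-2})$ successive discoveries are worth $\varepsilon$. Every other regular game has a model in which every equilibrium, at every finite awareness set, is upset by a discovery of fixed value. If awareness may be raised privately, the criterion becomes the absence of strategic interaction on some such set.

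## 1 INTRODUCTION

A player in a game acts on what she knows and on what she takes the others to know. Both depend on the propositions to which she pays attention. (Fagin and Halpern, 1988) collected these propositions in an *awareness set*. (Kubono et al., 2023) observed that awareness also determines which possible worlds can be told apart. In their logic $\mathcal{ALP}$, an agent identifies the worlds that agree on her awareness set, and reasons about all agents in the resulting model, her *viewpoint*. They proposed using this logic to study how rational agents reach an equilibrium in games with awareness.

We take up that proposal for finite games with a common prior and finite awareness sets. An agent who does not suspect her own unawareness plays an equilibrium of her viewpoint. This equilibrium may be upset by a *discovery*: after becoming aware of more propositions, some agent finds a better strategy. One hopes that the value of further discoveries tends to zero as awareness grows. For a single agent it does, because her best payoff is bounded and increases with awareness. With several agents, however, each discovery changes the equilibrium, and the new equilibrium may make another discovery valuable.

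We determine when the hope is justified in every model. The numbers of agents and actions are arbitrary. We assume that the game is *regular* (Definition 1), which holds under the usual richness assumption and for almost all payoffs with at least two states. The criteria concern *curb sets*, which are sets of actions closed under best responses.

- **Public awareness (Theorem 1).** Suppose that some minimal curb set has a *switch potential*, a generalization of a weighted potential. Then equilibria can be chosen so that the value of discoveries vanishes, and the number of successive discoveries worth $\varepsilon$ is $O(\varepsilon^{-2})$ uniformly over models. Otherwise, there is one model in which every equilibrium at every finite awareness set admits a discovery worth a fixed amount.
- **Private awareness (Theorem 2).** If the agents' viewpoints may differ, the value can be made to vanish in every model exactly when some minimal curb set has no strategic interaction.

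In particular, being zero-sum or supermodular is not enough, even with two agents and two actions.

Section 2 presents an example, and Section 3 defines games over $\mathcal{ALP}$ models. Section 4 proves the classification for public awareness. Section 5 treats private epistemic actions. Earlier work is discussed in Section 6, and Section 7 lists what remains open.

## 2 EXAMPLE: RUMOURS AT THE CONVENIENCE STORES

We add payoffs to the story of (Kubono et al., 2023).

**Example.** Owners $a$ and $b$ each choose to expand ($s=1$) or to stay ($s=0$). Their payoffs in the market state $\theta$ are
$$u_a=s_a(x_\theta+P_\theta s_b),\qquad u_b=s_b(y_\theta+Q_\theta s_a).$$
Staying is strictly dominant for both after a poor harvest, and expanding is strictly dominant after a very good one.

Suppose that $a$ wants to imitate $b$, that $b$ wants to avoid $a$, and that each is indifferent when the other expands with probability $1/2$. Owner $b$ hears a rumour $p$. It holds with probability $1/2$ and is very slightly good news about her costs. The rumour leaks to $a$ when a likely proposition $n$ is true.

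Let both owners be aware of $p$ and unaware of $n$. Worlds with and without the leak are then indistinguishable, so $a$ does not explicitly know whether $p$. In equilibrium, $b$ expands exactly when $p$ holds. Becoming aware of $n$ is now very valuable to $a$, however faint the rumour is. After this discovery the owners return to mixing, and a still fainter rumour can have the same effect.

One might expect the problem to disappear when both owners want to imitate each other. It does not. A small variation of the ratio $P_\theta/Q_\theta$ across states is enough to sustain discoveries forever (Section 3.4).

## 3 GAMES IN AWARENESS LOGIC WITH PARTITION

### 3.1 Games

Let $\mathcal G$ be a finite set of agents. A *game* $u$ consists of non-empty finite sets $\Theta$ of states and $S_i$ of actions, together with payoffs $u_i:\Theta\times\prod_jS_j\to\mathbb R$. A *belief* of $i$ is a distribution $y\in\Delta(\Theta\times S_{-i})$. We write $u_i(s,y)$ for the expected payoff of her action $s$. The same notation is used for other functions, and is extended linearly to signed measures $y$.

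**Definition 1.** Let $X=(X_i)_{i\in\mathcal G}$ be a family of non-empty finite sets of mixed actions. A belief *over* $X$ is a mixture of beliefs of the form "the state is $\theta$, and each $j\ne i$ independently plays $x_j$," where $x_j\in X_j$.

- $X$ is *closed* if every belief of every $i$ over $X$ has some best response in $X_i$.
- $X$ is a *curb set* if it consists of pure actions and contains all pure best responses to beliefs over $X$.
- The game is *regular* if every closed family contains a curb set.
- The game is *rich* if every action is strictly dominant in some state.

**Lemma 1.**
1. *Rich games are regular.*
2. *For fixed action sets and $|\Theta|\ge2$, Lebesgue-almost every game is regular.*
3. *In a regular game, every action of a minimal curb set $T$ is the unique best response to some belief over $T$.*

*Proof.* (1) Every closed family contains all pure actions.

(2) It suffices to consider a minimal closed family $X$. By minimality, each $x\in X_i$ is the only best response in $X_i$ to some belief over $X$. By closedness it remains a best response to all nearby beliefs over $X$. The actions in its support therefore have equal payoffs at all beliefs over $X$.

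Take a profile $(x_i)$ from $X$, and let $d=\sum_i(|\operatorname{supp}x_i|-1)$. For a fixed profile, these indifferences impose $|\Theta|d$ independent linear equations on $u$. The profiles with given supports form a $d$-dimensional set. Hence the games admitting such a profile with $d>0$ form a semialgebraic set of positive codimension. Outside this set, $X$ is pure.

For a pure family $X$, an agent $i$ with at least two actions, and $s\in S_i$, consider
$$\max_{y\text{ over }X}\ \min_{s'\ne s}\ \bigl(u_i(s,y)-u_i(s',y)\bigr).$$
Adding a constant to the payoffs of $s$ shifts this number by that constant, so it is almost always non-zero. In that case, if $s$ is a best response to some belief over $X$, it is the unique best response to another. Thus, for almost every game, every pure closed family is a curb set.

(3) Otherwise, deleting the action leaves a closed family, which contains a smaller curb set. ∎

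### 3.2 Semantics

Let $\mathcal P$ be a countably infinite set of atomic propositions.

**Definition 2.** A *model* is a tuple $M=\langle W,\{R_i\}_{i\in\mathcal G},V,\mu,\theta,A_0\rangle$, where:

- $W$ is a set of worlds, each $R_i$ is an equivalence relation on $W$, and $V:\mathcal P\to2^W$;
- $\mu$ is a probability measure on the $\sigma$-algebra generated by the sets $V(p)$;
- $A_0$ is a non-empty finite set of atoms whose truth values determine $\theta:W\to\Theta$.

An *awareness set* is a finite set $A$ with $A_0\subseteq A\subseteq\mathcal P$. We write $w\equiv_Aw'$ if the two worlds agree on $A$, and denote by $\Pi_j^A$ the partition of $W$ into classes of $(R_j\circ\equiv_A)^+$.

The partition $\Pi_j^A$ is finite and measurable, and it becomes finer as $A$ grows. In $\mathcal{ALP}$, agent $i$ ascribes to $j$ an awareness set $\mathscr A^i_j\subseteq\mathscr A^i_i$. The operator $C^i_j$, on which explicit knowledge is based, is the modality of the partition $\Pi_j^{\mathscr A^i_j}$.

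**Definition 3.** A strategy of $j$ is *based on* $A$ if it is a map $W\to\Delta(S_j)$ that is constant on the cells of $\Pi_j^A$. The expected payoff of $j$ under a profile $\sigma$ is $U_j(\sigma)$.

For a tuple $(A_j)_j$ of awareness sets, the *viewpoint game* $G((A_j)_j)$ lets each $j$ choose a strategy based on $A_j$. We write $G(A)$ when all $A_j$ equal $A$. A *selection* assigns a Nash equilibrium to every such tuple, and $\sigma^A$ denotes the one assigned to $G(A)$. Finally,
$$\operatorname{gain}_B(\sigma)=\max_i\ \max_{\tau_i\text{ based on }B}\bigl(U_i(\tau_i,\sigma_{-i})-U_i(\sigma)\bigr),\qquad \nu(\sigma)=\sup_B\operatorname{gain}_B(\sigma).$$

Viewpoint games are finite Bayesian games, so selections exist. We call $\nu(\sigma)$ the *value of awareness* at $\sigma$.

### 3.3 Switch Potentials

Fix a minimal curb set $T$ of a regular game. In this subsection all actions belong to $T$ and all beliefs are over $T$.

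**Definition 4.** A *switch* of $i$ is a pair $\alpha=(s^+,s^-)$ of distinct actions that are exactly the best responses to some belief with full support on $\Theta\times T_{-i}$. Put $\partial_\alpha f=\frac12\bigl(f(s^+,\cdot)-f(s^-,\cdot)\bigr)$.

A *switch potential* on $T$ is a function $Z:\Theta\times\prod_jT_j\to\mathbb R$ with the following property. Every switch $\alpha$ of every agent $i$ has a multiplier $\lambda_\alpha>0$, the same for both orientations of $\alpha$, such that
$$\partial_\alpha Z-\lambda_\alpha\,\partial_\alpha u_i\quad\text{depends only on the state.}$$

A weighted potential with state-independent weights is a switch potential.

**Lemma 2.** *Let $s$ and $s'$ be best responses of $i$ to $y$ and $y'$, respectively. There is a path of switches from $s$ to $s'$ along which $u_i(\cdot,y'-y)$ does not decrease. In particular, the switches connect $T_i$.*

*Proof.* The beliefs at which three actions have equal payoffs form a set of codimension at least two. Indeed, otherwise the differences of their payoff functions would be proportional. One of the functions would then be a convex combination of the other two, contrary to Lemma 1(3).

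By Lemma 1(3), we can approximate $y,y'$ by full-support beliefs $\hat y,\hat y'$ whose unique best responses are $s,s'$. For a generic choice, no point of the segment between them has three best responses. The successive best responses on the segment form a path of switches without repetition, and $u_i(\cdot,\hat y'-\hat y)$ increases along it. Let $(\hat y,\hat y')$ tend to $(y,y')$ through a sequence on which this path is constant. ∎

A *link* consists of switches $\alpha,\beta$ of distinct agents $i,j$, a state, and actions of the remaining agents. Its *coefficients* are
$$P=\partial_\alpha\partial_\beta u_i,\qquad Q=\partial_\alpha\partial_\beta u_j,$$
evaluated at that state and those actions. Thus $P$ measures the influence of $j$ on $i$, and $Q$ that of $i$ on $j$. Reversing a switch changes the signs of both.

**Lemma 3.** *$T$ has a switch potential if and only if there are positive multipliers, independent of orientation, with $\lambda_\alpha P=\lambda_\beta Q$ for every link.*

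*Proof.* Given $Z$, both sides equal $\partial_\alpha\partial_\beta Z$.

Conversely, fix a state and a profile $s^0$. For each $i$ and $s_{-i}$, choose a path $t^0,\dots,t^r$ from $s^0_{-i}$ to $s_{-i}$ whose $l$-th step is a switch $\beta_l$ of an agent $j_l$. Define
$$\tilde u_i(s_i,s_{-i})=\sum_l\lambda_{\beta_l}\bigl(u_{j_l}(s_i,t^l)-u_{j_l}(s_i,t^{l-1})\bigr).$$
For a switch $\alpha$ of $i$, the hypothesis and telescoping give
$$\partial_\alpha\tilde u_i(s_{-i})=\lambda_\alpha\bigl(\partial_\alpha u_i(s_{-i})-\partial_\alpha u_i(s^0_{-i})\bigr).$$
Hence $\partial_\alpha\partial_\beta\tilde u_i=\partial_\alpha\partial_\beta\tilde u_j$ for all links. By connectedness, this equality holds for all pairs $\alpha$ of actions of $i$ and $\beta$ of actions of $j$.

By (Monderer and Shapley, 1996), equality of these second differences is equivalent to the existence of an exact potential, that is, a function $Z$ with $\partial_\alpha Z=\partial_\alpha\tilde u_i$ for all $i$ and $\alpha$. Doing this in each state gives a switch potential. ∎

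### 3.4 Formalization of the Example

The game of Section 2 is rich, so its only curb set consists of all actions. Each owner has one switch up to orientation. The link in state $\theta$ has coefficients $(P_\theta/4,Q_\theta/4)$.

By Lemma 3, a switch potential exists exactly when all points $(P_\theta,Q_\theta)$ lie on one line of positive slope through the origin. This fails if some point is $(1,-1)$, as in a zero-sum game. It also fails if two points are $(1,1)$ and $(1.01,1)$, as may happen in a supermodular game.

## 4 CLASSIFICATION FOR PUBLIC AWARENESS

The action $[+\varphi]^i_j$ of $\mathcal{ALP}$ adds the atoms of $\varphi$ to $\mathscr A^i_j$, and the partitions change accordingly. In this section all sets $\mathscr A^i_j$ are equal, and the action is applied to all of them at once.

Given a selection, an *$\varepsilon$-chain of length $N$* is a sequence of awareness sets $A_1\subseteq\dots\subseteq A_{N+1}$ with $\operatorname{gain}_{A_{k+1}}(\sigma^{A_k})\ge\varepsilon$ for all $k\le N$.

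**Theorem 1.** *For a regular game, the following are equivalent.*

1. *Some minimal curb set has a switch potential.*
2. *There is a constant $C$ such that every model has a selection whose $\varepsilon$-chains have length at most $C/\varepsilon^2$, for all $0<\varepsilon\le1$.*
3. *Every model has a selection such that, for every $\varepsilon>0$, there is an awareness set $A^*$ with $\nu(\sigma^A)\le\varepsilon$ for all awareness sets $A\supseteq A^*$.*
4. *For every model and every $\varepsilon>0$, some game $G(A)$ has an equilibrium $\sigma$ with $\nu(\sigma)\le\varepsilon$.*

Each of (2) and (3) implies (4). We show that (1) implies both of them, and then that (4) implies (1).

### 4.1 Sufficiency

Let $Z$ be a switch potential on a minimal curb set $T$, and let $\lambda_0>0$ be a lower bound for its multipliers. We first correct $Z$ by terms that depend on an agent's belief about the state. Write $\bar y$ for the marginal of $y$ on $\Theta$.

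We use the following theorem of (Saks and Yu, 2005). *Let $S$ be finite and $D\subseteq\mathbb R^S$ convex. Suppose that $f:D\to S$ satisfies $(x'-x)_{f(x')}\ge(x'-x)_{f(x)}$ for all $x,x'\in D$. Then there are prices $p_s$ such that $f(x)$ always maximizes $x_s-p_s$ over $s\in f(D)$.*

**Lemma 4.** *There are functions $\pi_i:T_i\times\Delta(\Theta)\to\mathbb R$, Lipschitz in the second argument, such that*
$$Z(s,y)+\pi_i(s,\bar y)-Z(s',y)-\pi_i(s',\bar y)\ \ge\ \lambda_0\bigl(u_i(s,y)-u_i(s',y)\bigr)$$
*whenever $y$ is a belief over $T$, $s$ is a best response to $y$, and $s'\in T_i$.*

*Proof.* Put $Z'=Z-\lambda_0u_i$. Let $Y(s)$ be the polytope of beliefs over $T$ to which $s$ is a best response.

Let $y\in Y(s)$ and $y'\in Y(s')$ have the same marginal. Then $y'-y$ annihilates every function of the state. Along a switch $\alpha$, the change of $Z'(\cdot,y'-y)$ is therefore $\lambda_\alpha-\lambda_0$ times that of $u_i(\cdot,y'-y)$. Lemma 2 gives
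$$Z'(s',y'-y)\ge Z'(s,y'-y).\tag{1}$$

Now take a cycle $s_1,\dots,s_r,s_{r+1}=s_1$ and beliefs $y_l\in Y(s_l)$ with a common marginal $\rho$. We claim that
$$\sum_l\bigl(Z'(s_l,y_l)-Z'(s_{l+1},y_l)\bigr)\ge0.\tag{2}$$
If two of the vectors $x_l=Z'(\cdot,y_l)$ coincide, the sum splits into the sums of two shorter cycles. So we may assume that they are distinct. Let $D=\{Z'(\cdot,y):\bar y=\rho\}$. For $x\in D$, let $f(x)$ be a best response to some belief with marginal $\rho$ that yields $x$, choosing $f(x_l)=s_l$. By (1), the theorem of Saks and Yu applies. Summing its inequalities around the cycle gives (2).

For $K>0$, define the length of the arc from $s$ to $s'$ by
$$\ell_\rho(s,s')=\min_{y\in Y(s)}\bigl(Z'(s,y)-Z'(s',y)+K\|\bar y-\rho\|_1\bigr).$$
For large $K$, no cycle has negative length for any $\rho$. To see this, fix one of the finitely many simple cycles. Subdivide $\prod_lY(s_l)\times\Delta(\Theta)$ into finitely many polytopes on which the penalty $\sum_l\|\bar y_l-\rho\|_1$ is affine. At each vertex, either the penalty is positive or (2) holds. For large $K$, the left side of (2) plus $K$ times the penalty is thus non-negative at every vertex, and hence everywhere.

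Let $\pi_i(s,\rho)$ be the length of a shortest path from a fixed action to $s$. It is Lipschitz in $\rho$. For $y\in Y(s)$ we have
$$\pi_i(s',\bar y)-\pi_i(s,\bar y)\le\ell_{\bar y}(s,s')\le Z'(s,y)-Z'(s',y),$$
which is the required inequality. ∎

*Proof of Theorem 1, (1) ⇒ (2), (3).* Fix a model, and let $\rho_i^A$ be the conditional distribution of $\theta$ given $\Pi_i^A$. For a profile $\sigma$ based on $A$ and using only actions in $T$, put
$$\Phi_A(\sigma)=\mathbb E\Bigl[Z(\theta,s)+\sum_i\pi_i(s_i,\rho_i^A)\Bigr],$$
where the actions $s$ are drawn from $\sigma$. Since $T$ is a curb set, each agent $i$ has a best response $\tau_i$ in $G(A)$ that uses only $T_i$. Applying Lemma 4 in each of her cells gives
$$\Phi_A(\tau_i,\sigma_{-i})-\Phi_A(\sigma)\ge\lambda_0\bigl(U_i(\tau_i,\sigma_{-i})-U_i(\sigma)\bigr).\tag{3}$$
Thus a maximizer of $\Phi_A$ is an equilibrium. Select one as $\sigma^A$, and let $\phi(A)$ be the maximum.

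Put $E(A)=\sum_i\mathbb E\|\rho_i^A\|_2^2$, so that $0\le E(A)\le|\mathcal G|$. For $A\subseteq B$, orthogonality of conditional expectations gives
$$E(B)-E(A)=\sum_i\mathbb E\|\rho_i^B-\rho_i^A\|_2^2.$$
Hence there is a constant $K_0$, depending only on the game, such that $|\phi|\le K_0$ and
$$|\Phi_B(\sigma^A)-\Phi_A(\sigma^A)|\le K_0\sqrt{E(B)-E(A)}.$$
Applying (3) in $G(B)$ to the profile $\sigma^A$, we obtain
$$\lambda_0\operatorname{gain}_B(\sigma^A)\le\phi(B)-\phi(A)+K_0\sqrt{E(B)-E(A)}.\tag{4}$$

Sum (4) along an $\varepsilon$-chain of length $N$. The Cauchy–Schwarz inequality gives $\lambda_0N\varepsilon\le2K_0+K_0\sqrt{N|\mathcal G|}$, which proves statement (2).

For statement (3), let $\eta>0$. Choose $A'$ with $E(A')$ within $\eta^2$ of its supremum. Then choose $A^*\supseteq A'$ with $\phi(A^*)$ within $\eta$ of the supremum of $\phi$ over the awareness sets containing $A'$. For $A^*\subseteq A\subseteq B$, inequality (4) first gives $\phi(A)\ge\phi(A^*)-K_0\eta$. It then gives $\lambda_0\operatorname{gain}_B(\sigma^A)\le(1+2K_0)\eta$. Since $\operatorname{gain}_B$ increases with $B$, this bounds $\nu(\sigma^A)$. ∎

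The bound on discoveries does not require the agents to find a global maximizer. Suppose that they start from a pure equilibrium within $T$. After each discovery, the discoverer moves to a pure best response, and the agents then take turns making strictly profitable pure best responses. By (3) they stop at an equilibrium, and the same summation applies.

### 4.2 Necessity

The construction has three steps. We find networks of links whose behavior can be dictated by arbitrarily faint information. We embed them in a finite information structure. We then repeat the leak of Section 2 infinitely often.

**Definition 5.** A *network* for $T$ is a finite graph with a root $o$. Each node $v$ carries a switch $(s_v^+,s_v^-)$. Each edge $vw$ carries a weight $c>0$ and a link between the two switches. If the link has coefficient $P$ for the owner of $v$ and $Q$ for the owner of $w$, put $J_{vw}=cP$ and $J_{wv}=cQ$. For non-adjacent nodes put $J_{vw}=0$.

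A *scheme* is a finite probability space $(\Xi,\kappa)$ with full support. For each node $v$ it specifies a *signal*, which is a function on $\Xi$, and a *field* $h_v:\Xi\to\mathbb R$ of mean zero. A *solution* is a family of functions $f_v:\Xi\to[-1,1]$ such that each $f_v$ depends only on the signal of $v$ and, among such functions, maximizes
$$\mathbb E\Bigl[f_v\Bigl(h_v+\sum_wJ_{vw}f_w\Bigr)\Bigr].$$

Let $0\le\delta\le\frac12$. The network is *$\delta$-steerable* if $\sum_wJ_{ow}>0$ and there is $H$ with the following property. For every $\eta>0$ there are a scheme with $|h_v|\le H$ and $\mathbb E|h_v|\le\eta$ for all $v$, and a fair sign $\zeta:\Xi\to\{\pm1\}$, such that:

- in every solution, $f_w=\zeta$ for all neighbours $w$ of the root;
- every guess of $\zeta$ from the root's signal is wrong with probability at least $\delta$.

**Lemma 5.** *If $T$ has a link with a non-zero coefficient, it has a $0$-steerable network. If $T$ has no switch potential, it has a $\delta$-steerable network for some $\delta>0$.*

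*Proof.* It suffices to consider small $\eta$.

*Case 1: some link has $(P,Q)\ne(0,0)$ and $PQ\le0$.* Exchanging the agents and reversing a switch if necessary, assume that $P>0\ge Q$. Take a single edge $ow$ with $J_{ow}=P$ and $J_{wo}=Q$. Node $w$ sees a fair sign $\zeta$ and has field $\eta\zeta$. The root sees nothing and has field zero.

In a solution, optimality at the root gives $\mathbb E[f_of_w]\ge0$. The objective of $w$ is therefore at most $\eta\,\mathbb E[f_w\zeta]$. Playing $\zeta$ gives $w$ the value $\eta$, so $f_w=\zeta$. The network is $\frac12$-steerable.

*Case 2: every non-zero link has $PQ>0$.* Consider a closed walk of non-zero links in the graph whose vertices are the unoriented switches. Let $P_v$ be the coefficient of its $v$-th link at the switch entered, and $Q_v$ the coefficient at the switch left.

Going back and forth along one link gives a walk with $\prod_vP_v/Q_v=1$. If all closed walks have product $1$, multipliers as in Lemma 3 can be defined along a spanning forest. Hence, if there is no switch potential, some walk has product greater than $1$, after reversal if necessary.

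Traverse the chosen walk twice to obtain a cycle with nodes $v\in\mathbb Z_r$, where $r\ge4$, and root $0$. It has an even number of links with negative coefficients, so we can orient the switches to make all coefficients positive. Let $\varrho=(\prod_vP_v/Q_v)^{1/r}\ge1$. Give the edge from $v-1$ to $v$ a weight $c_v$, where $c_vP_v=\varrho\,c_{v+1}Q_{v+1}$. Then
$$a_v:=J_{v,v-1}=\varrho\,b_v,\qquad b_v:=J_{v,v+1}>0.$$
Choose $H>\max_v(a_v+b_v)$. Choose $\delta\in[0,\frac12]$, positive if $\varrho>1$, such that for all $v$
$$(1-\delta)\frac{r-2}{r}(a_v-b_v)\ge\delta(a_v+b_v).\tag{5}$$

Draw independently a fair sign $\zeta$, a uniform time $t\in\mathbb Z_{rN}$, and an error event of probability $\delta$. Every node is shown the sign $\zeta_v=\zeta$, except that the root is shown $-\zeta$ when the error occurs. Node $v$ also sees which of the intervals
$$I_z=\{z,\dots,z+r-1\},\qquad z\equiv v\pmod r,$$
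contains $t$. Its field is $H\zeta_v$ if $t\in\{0,\dots,2r-2\}$, and $\eta\zeta_v/2$ otherwise. For large $N$ we have $\mathbb E|h_v|\le\eta$.

We show by induction on $z=0,\dots,rN-1$ that a node seeing $I_z$ plays the sign shown to it. For $z<r$, its field outweighs both neighbours. Let $z\ge r$. At $r-1$ of the $r$ times in $I_z$, the preceding node sees $I_{z-1}$. At one of them, the following node sees $I_{z+1-r}$. The induction hypothesis applies to both intervals. Conditional on the signal of $v$ and on no error, the expectation of $\zeta_v(a_vf_{v-1}+b_vf_{v+1})$ is therefore at least
$$\frac{r-2}{r}\,a_v-\frac{r-2}{r}\,b_v.$$
The error has conditional probability $\delta$. By (5), the overall conditional expectation is non-negative. The field has the sign $\zeta_v$, so $\zeta_v$ is strictly optimal.

Thus both neighbours of the root play $\zeta$. Any guess of $\zeta$ from the root's signal is wrong with probability at least $\delta$. ∎

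To embed a network, we need information cells that reliably play prescribed actions. In a rich game, dominance supplies them. The next lemma supplies them in every regular game.

*Descriptions* are defined inductively. Each agent has a blank description. A finitely supported rational distribution over pairs consisting of a state and a description of each agent other than $i$ is a description of $i$. An assignment of mixed actions to descriptions induces a belief for each non-blank description. The assignment is *$\eta$-optimal* if every action used by a non-blank description is within $\eta$ of the best payoff against that belief.

**Lemma 6.** *A regular game has a finite set $F$ of descriptions, containing all descriptions mentioned by its members, and a number $\eta_0>0$ with the following property. For every $\eta_0$-optimal assignment on $F$, there is a minimal curb set each of whose actions is played with probability one by a non-blank member of $F$.*

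*Proof.* Suppose not. There are countably many descriptions. Exhaust them by increasing finite sets $F_N$ of the stated kind, and take a $1/N$-optimal counterexample on each $F_N$. A subsequence converges pointwise to a $0$-optimal assignment.

For each support occurring among the limit actions of agent $i$, put one limit action with that support in $X_i$. Every rational mixture defining a belief over $X$ is induced by a description. Being a best response depends only on the support, so this belief has a best response in $X_i$. By continuity, $X$ is closed, and hence contains a minimal curb set $T$.

By Lemma 1(3), each $s\in T_i$ is the unique best response to a rational belief over $T$. Some non-blank description induces this belief in the limit. Far enough along the subsequence, that description plays $s$ with probability one. This contradicts the choice of the assignments. ∎

A *finite structure* consists of a finite set $\Omega$, a full-support probability $m$, a state map $\theta$, and a partition for each agent. An *extension* consists of a finite full-support probability space $(\Xi,\kappa)$, a signal on $\Xi$ for each cell, and full-support probabilities $m_\xi$ on $\Omega$ with average $m$. In the *extended game*, $(\omega,\xi)$ has probability $\kappa(\xi)m_\xi(\omega)$, and each agent learns her cell and the signal of that cell.

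**Lemma 7.** *Suppose that every minimal curb set of a regular game has a $\delta$-steerable network. There are a finite structure, a number $\gamma>0$, and extensions with $\mathbb E_\kappa\|m_\xi-m\|_1$ arbitrarily small, such that every equilibrium $\sigma$ of each extended game has an agent $i$, a cell $o$ of $i$, and actions $s(\xi)$ satisfying the following.*

1. *Fix $\xi$, weight the worlds by $m$, and let the other agents follow $\sigma$. Then $s(\xi)$ earns at least $\gamma$ more on $o$ than any other action.*
2. *A possibly random guess of $s(\xi)$ is wrong with $\kappa$-probability at least $\delta$ if it uses only the signal of $o$, and at least $\frac12$ if it is independent of $\xi$.*

*Proof.* Take $F$ from Lemma 6. A *labelling* of a minimal curb set $T$ assigns to each action of each agent $j$ in $T$ a description of $j$ in $F$. Take a copy of the network for $T$ for every $T$ and every labelling. The cells of the structure are indexed by $F$ and by the nodes of these copies; empty cells are discarded. We list the worlds with unnormalized weights.

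- Each edge gives a world with the weight of the edge and the state of its link. It lies in the cells of the two endpoints. For every other agent, it lies in the cell labelling her action in the link.
- Each node $v$ of agent $i$ has a *background world* for every $(\theta,s_{-i})\in\Theta\times T_{-i}$. This world has state $\theta$ and lies in $v$ and in the cells labelling $s_{-i}$.
- Each non-blank $d\in F$ has a world for every pair in its support, with the state of that pair and weight proportional to its probability. This world lies in $d$ and in the descriptions named by the pair.

We choose the background weights as follows. Let $y_v$ be a full-support belief witnessing the switch $\alpha$ of $v$. Let $e_v$ be the measure on $\Theta\times T_{-i}$ contributed by the edge worlds of $v$ when labelled cells play their labels and each neighbour mixes equally between its two actions. The background weights of $v$ are $Ly_v-e_v$, for a large constant $L$.

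Since $\partial_\alpha u_i$ takes both signs, there is a signed measure $g_v$ of total mass zero with $\partial_\alpha u_i(g_v)=1$. Take $L$ so large that, after adding any $hg_v$ with $|h|\le H$ to the background weights, they remain positive and the following holds: if the labelled cells play their labels, only $s_v^+$ and $s_v^-$ can be best responses at $v$, whatever its neighbours do. This is possible because the belief at $v$ is within $O(1/L)$ of $y_v$, and $T$ is a curb set.

Next, scale the worlds of the descriptions, from the most complex description to the simplest. We make the own worlds of each non-blank $d$ carry so much of the weight of its cell that best responses in the cell are $\eta_0$-optimal for $d$. Normalizing all weights gives $m$.

For an extension, take independent schemes for the copies. Each node receives its signal from its own scheme, and cells in $F$ receive none. Obtain $m_\xi$ by adding $h_v(\xi)g_v$ to the background weights of every node. The total weight is unchanged, and the average of $m_\xi$ is $m$. Moreover, $\mathbb E_\kappa\|m_\xi-m\|_1\to0$ as $\eta\to0$.

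Let $\sigma$ be an equilibrium. Its restriction to $F$ is $\eta_0$-optimal. By Lemma 6, there is a copy whose labelled cells all play their labels. Each node of this copy uses only its two actions. Let $f_v$ be the probability of $s_v^+$ minus that of $s_v^-$. Given $\xi$, half the unnormalized payoff difference between these actions is
$$h_v(\xi)+\sum_wJ_{vw}f_w(\xi).$$
Hence $(f_v)$ is a solution, and all neighbours of the root $o$ play $\zeta$.

Under $m$ the fields are absent. Since $\sum_wJ_{ow}>0$, the unique best response at $o$ given $\xi$ is then $s(\xi)=s_o^{\zeta(\xi)}$. Its margin has a positive lower bound $\gamma$ that depends only on the finite structure. Statement (2) follows from Definition 5. ∎

**Lemma 8.** *Under the hypothesis of Lemma 7, there are a model, a number $\varepsilon>0$, and a division of $\mathcal P$ into finite blocks $A_0=\mathcal P_1,\mathcal P_2,\dots$ with the following property. Call the largest $k$ with $\mathcal P_k\subseteq A$ the level of $A$. For every awareness set $A$ of level $k$ and every equilibrium $\sigma$ of $G(A)$:*

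1. *if $\delta>0$, then $\nu(\sigma)\ge\varepsilon$;*
2. *if $k\ge2$, there is an agent $i$ such that $\nu(\tau_i,\sigma_{-i})\ge\varepsilon$ for every $\tau_i$ based on a set of level $k-1$.*

*Proof.* Put $\delta'=\delta$ if $\delta>0$, and $\delta'=\frac12$ otherwise.

*Leaks.* Given an extension from Lemma 7 and a small $\eta>0$, let
$$q(\xi)=(1-\eta)\min_\omega\frac{m_\xi(\omega)}{m(\omega)}.$$
Add a bit $n$ to the extended game by setting
$$\Pr(\omega,\xi,n=1)=\kappa(\xi)\,q(\xi)\,m(\omega)\tag{6}$$
and giving the rest of $\kappa(\xi)m_\xi(\omega)$ to $n=0$. The probability $\Pr(n=0)=1-\mathbb E_\kappa q$ can be made arbitrarily small. For each $k\ge1$, choose an extension for which it is at most $\delta'2^{-k}$.

Draw $\omega$ from $m$. Given $\omega$, draw the pairs $(\xi_k,n_k)$ independently, according to their conditional distributions in these extensions. Call the resulting sequence a *run*. Its *$k$-prefix* is $(\omega,\xi_1,n_1,\dots,\xi_{k-1},n_{k-1},\xi_k)$.

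Agent $i$ observes her cell, all signals of that cell, all bits $n_l$, and the whole of $\xi_l$ whenever $n_l=1$. Her *$k$-data* consist of her cell, its first $k$ signals, the bits $n_l$ for $l<k$, and those $\xi_l$ with $l<k$ and $n_l=1$.

*Atoms.* Let $D_k$ be the number of $k$-prefixes. Take a block $\mathcal P_k$ of $L_k$ atoms, where $2^{L_k-1}>2L_kD_k^2$. In the cube $\{0,1\}^{\mathcal P_k}$ we can greedily choose pairwise disjoint edges, $D_k^2$ in each direction. We can therefore decode valuations of $\mathcal P_k$ as $k$-prefixes so that, for every $p\in\mathcal P_k$, any two prefixes have codes that differ only at $p$.

Let $W$ consist of the valuations whose blocks code the prefixes of a single run. Define $\mu$ by drawing a run and then choosing its codes independently and uniformly. Two worlds are $R_i$-related if $i$ makes the same observations in their runs.

*Partitions.* Let $A$ have level $k$. We claim that $\Pi_i^A$ is the partition by $k$-data. Both $R_i$ and $\equiv_A$ preserve these data. The converse follows from three observations.

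- Worlds with the same run are $R_i$-related.
- Runs with the same $k$-prefix have $\equiv_A$-related codes. Indeed, use equal codes in the first $k$ blocks. In each later block, use codes that differ only at an atom outside $A$.
- Two $k$-prefixes with the same $k$-data extend to runs with the same observations. Indeed, take $n_l=0$ for $l\ge k$ and equal $\xi_l$ for $l>k$.

*Gains.* An *open history* fixes $\xi_1,\dots,\xi_{k-1}$ and requires $n_1=\dots=n_{k-1}=1$. Open histories have total probability at least $\frac12$, and each is a union of cells of $\Pi_i^A$ for every $i$. By (6), each is independent of $\omega$. Conditional on an open history, $G(A)$ is therefore the $k$-th extended game, and $\sigma$ restricts to an equilibrium of it.

Lemma 7 provides an agent, a cell $o$, and actions $s(\xi_k)$ for each open history. Some agent $i$ is provided on histories of total probability at least $1/(2|\mathcal G|)$. Let $\tau_i$ be $\sigma_i$ for statement (1), and the given strategy for statement (2). Modify it to play $s(\xi_k)$ whenever one of these histories occurs, her cell is the corresponding $o$, and $n_k=1$. The modified strategy is based on any set of level $k+1$.

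On each of these histories, $\tau_i$ misses $s(\xi_k)$ at $o$ with $\kappa$-probability at least $\delta'$, by Lemma 7(2). By (6) and Lemma 7(1), the conditional gain is at least
$$\gamma\bigl(\delta'-\Pr(n_k=0)\bigr)\ge\gamma\delta'/2.$$
Thus $\varepsilon=\gamma\delta'/(4|\mathcal G|)$ works for every $k$. ∎

*Proof of Theorem 1, (4) ⇒ (1).* Suppose that no minimal curb set has a switch potential. There are finitely many such sets, so Lemma 5 gives them $\delta$-steerable networks with a common $\delta>0$. The model of Lemma 8 violates (4). ∎

In this model, agents who can use all their observations do have an exact equilibrium. Almost surely only finitely many $n_k$ are zero. Conditional on the public observations, the agents face a finite game that depends only on this set of indices, and they can play an equilibrium of it. The instability comes from solving the game within a viewpoint.

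## 5 PRIVATE EPISTEMIC ACTIONS

The action $[+\varphi]^i_j$ can change one viewpoint and leave the others unchanged. Given a selection and sets $\mathscr A^i_j\subseteq\mathscr A^i_i$, the *actual play* is the profile in which each $i$ follows her part of the equilibrium selected for $G((\mathscr A^i_j)_j)$.

A curb set $T$ *has no interaction* if, in every state, the payoff difference between two actions in $T_i$ is independent of the others' actions in $T$, for every $i$.

**Theorem 2.** *For a regular game, the following are equivalent.*

1. *Some minimal curb set has no interaction.*
2. *Every model has a selection such that, for every $\varepsilon>0$, there is an awareness set $A^*$ for which the actual play has $\nu\le\varepsilon$ whenever all $\mathscr A^i_j$ contain $A^*$.*

*Proof.* Let $T$ have no interaction, and fix a profile $s^0$ in $T$. In every viewpoint, let each agent play a best response to $s^0_{-i}$ that uses only $T_i$. It is also a best response to every profile that uses only $T$, so this defines a selection.

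Let $v_i(A)$ be the best payoff against $s^0_{-i}$ among strategies based on $A$. At the actual play, the gain of $i$ from $B$ is $v_i(B)-v_i(\mathscr A^i_i)$. Since $v_i$ is bounded and increases with $A$, statement (2) follows.

Conversely, suppose that every minimal curb set has interaction. By Lemma 2, each has a link with a non-zero coefficient. By Lemma 5, each has a $0$-steerable network. Take the model and the $\varepsilon$ of Lemma 8, and fix any selection and any $A^*$.

Choose $k\ge2$ with $A^*\subseteq A:=\mathcal P_1\cup\dots\cup\mathcal P_{k-1}$, and put $B=A\cup\mathcal P_k$. Let $i$ be the agent given by Lemma 8(2) for $\sigma^B$. For all $j$, set $\mathscr A^i_j=A$, and set $\mathscr A^l_j=B$ for $l\ne i$. The actual play is $(\sigma_i^A,\sigma_{-i}^B)$, whose value of awareness is at least $\varepsilon$. ∎

In this counterexample each agent ascribes her own awareness to everybody, as the owners do in the example of (Kubono et al., 2023). For a rich game that has both a switch potential and interaction, the two theorems show that it matters whether discoveries are communicated. For generic payoffs, the two criteria coincide.

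**Corollary.** *Fix the action sets and let $|\Theta|\ge2$. For almost every game, the conditions of Theorems 1 and 2 hold if and only if there is a curb set in which at most one agent has more than one action.*

*Proof.* Almost every game is regular. A minimal curb set inside a curb set of the stated kind has no links, so it satisfies both criteria.

Suppose instead that two agents have several actions in a minimal curb set. Take two links between their switches that differ only in the state, with coefficients $(P,Q)$ and $(P',Q')$. Either criterion forces $PQ'=P'Q$. This is one of finitely many non-trivial polynomial equations in the payoffs, so it almost never holds. ∎

## 6 RELATED WORK

The viewpoint semantics is due to (Kubono et al., 2023), and was developed further by (Kubono, 2024) and (Kubono and Tojo, 2025). The leak in Lemma 8 iterates the mechanism of their original example: knowledge that depends on $n$ disappears from a viewpoint that omits $n$.

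Equilibria of games with unawareness were defined by (Feinberg, 2021) and (Halpern and Rêgo, 2014), among others. (Schipper, 2021) studies discoveries made during play and shows that, in finite extensive games, a discovery process leads to a game with a self-confirming equilibrium. Our supply of propositions is infinite, and termination depends on the payoffs.

The closest results concern robustness to incomplete information (Kajii and Morris, 1997). (Ui, 2001) and (Morris and Ui, 2005) derive robustness from potentials and their generalizations. (Oyama and Takahashi, 2020) prove a converse for extreme profiles in generic binary-action supermodular games. Those results ask whether a given equilibrium survives small perturbations of a given game. Theorem 1 asks whether any choice of equilibria withstands further information, in every model, and its converse needs neither binary actions nor supermodularity.

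Another line of work obtains existence of equilibria from assumptions on information (Milgrom and Weber, 1985; Hellman and Levy, 2017). Without such assumptions, even approximate equilibria may fail to exist (Simon and Tomkowicz, 2018). Our counterexamples are of a different kind, since their limit games have exact equilibria.

Several ingredients of our proofs are borrowed. Curb sets come from (Basu and Weibull, 1991), closed families are a mixed version of the preparation sets of (Voorneveld, 2004), and richness is the assumption of (Weinstein and Yildiz, 2007). Multipliers attached to pairs of actions appear in the best-response equivalence of (Morris and Ui, 2004). The shortest-path prices in Lemma 4 follow (Rochet, 1987), and inequality (4) is an energy-increment argument of the kind used for regularity lemmas. Case 1 of Lemma 5 uses the purification idea of (Harsanyi, 1973), and Case 2 adapts the contagion argument of (Rubinstein, 1989).

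## 7 CONCLUSION

We have classified the regular finite games in which equilibrium reasoning within a viewpoint can be made approximately correct, in every model, as awareness grows. With public awareness the criterion is a switch potential on a minimal curb set. There is no intermediate case: either a suitable selection bounds the number of successive discoveries worth $\varepsilon$ independently of the model, or some model has a discovery of fixed value available at every viewpoint equilibrium. With private awareness the criterion is the absence of interaction on a minimal curb set.

The classification does not cover irregular games, and regularity cannot simply be dropped. Matching pennies with a single state has no switch potential, yet its mixed equilibrium has $\nu=0$ in every model. A classification of all games would have to take closed families of mixed actions into account. We also leave open the cases of different priors and of awareness sets that vary from world to world.
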